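# Smart City Defense Game with Finitely Many Targets: A Sharp One-Target Bound on Pure Equilibrium Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Smart City Defense Game of Sikeridis and Devetsikiotis, two city agencies exchange budget before a common adversary fights a Colonel Blotto game against each of them. In the limit of infinitely many targets, pure equilibrium transfers always exist, have a closed form, and harm neither agency. We determine how far these results extend to finitely many targets, using Roberson's exact payoffs and an adversary that divides its budget optimally and deterministically. Suppose that each agency has at least eight targets. Then, for all budgets and values and every $\varepsilon>1$, there are pure transfers from which neither agency can save more than $\varepsilon$ expected targets by deviating. The constant is optimal: for every $\varepsilon<1$, the statement fails on an open set of budgets for two identical, sufficiently large layers. With very unequal target values, and any number $\theta\ge3$ of targets per layer, we also construct a game with no pure equilibrium and a game in which a gift ruins its recipient. That agency loses less than $2/\theta$ of a target without transfers, and all $\theta$ targets in every equilibrium. Finally, for $\theta\ge16$ and very unequal values, the closed-form transfer can cost the donor more than $\theta-1$ targets when another transfer would save them all.

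## I. Introduction

A Smart City (SC) assigns its physical and cyber-social defense to agencies with separate budgets. An adversary can attack both layers, so the protection of each depends on the funding of the other. The Smart City Defense Game (SCDG) of [1] models this dependence. An Emergency Service Agency (ESA) and an Information and Communication Technology (ICT) agency make voluntary transfers, after which a Terrorist Organization (TO) divides its budget between them.

The main theorem of [1] gives three guarantees for all budgets and values. A subgame perfect Nash equilibrium (SPNE) with pure transfers exists, its transfers have a closed form, and they leave no agency worse off. The theorem concerns the limit of infinitely many targets. With finitely many, the TO's payoff has 64 possible forms. For that case, [1] reports that a grid search found no profitable deviation in the instances it presents.

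It is natural to ask whether the guarantees hold in general once the number of targets is large enough. We show that no fixed number is enough, and we find the best approximate guarantee that remains. Our contributions are the following.

a) For two identical layers of $\theta\ge24$ targets, we give budgets for which, at every pair of pure transfers, some agency can save $1-O(1/\theta)$ expected targets by deviating (Theorem 1).

b) With unequal target values, existence and harmlessness each fail for every $\theta\ge3$ (Theorem 2). For $\theta\ge16$, the closed form can be wrong by almost the donor's entire layer (Theorem 3).

c) If each layer has at least eight targets, then for all budgets and values some pure transfer limits every agency's gain from deviating to one target, up to an arbitrarily small excess (Theorem 4). This matches the bound in a).

These results do not contradict the limit theorem of [1] or its computations for particular instances.

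## II. Related Work

Roberson [2] determined the equilibrium payoffs of the Colonel Blotto game on $\theta\ge3$ identical battlefields. Kovenock and Roberson [3] introduced the coalitional game with two allies and one adversary, and showed that a gift can benefit both allies. Gupta et al. [4] derived subgame perfect equilibria in several parameter regions of a variant in which battlefields can be added. Heyman and Gupta [5] considered three defenders. The closest work is [1], which solves the two-agency transfer game for all parameters in the limit.

Recent work studies lossy transfers [6], transfers of battlefields [7], and the comparison of alliance mechanisms [8]; see also the survey [9]. These analyses use the General Lotto payoff, which is the limit payoff of [1] and is concave in the attacker's budget. The exact payoff is neither concave nor continuous. We know of no earlier result that settles the existence of equilibrium transfers, exact or approximate, for all budgets under that payoff.

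A gift that helps the donor and hurts the recipient is known in trade theory as a transfer paradox, an idea that goes back to Leontief [10]. Theorem 2 gives an extreme instance of it. Our upper bound compares the TO's choices at two budget vectors, in the manner of a revealed preference argument.

## III. Game Model and Problem Formulation

### A. Attack and Defense Scenario

Agency 1 is the ESA and agency 2 is the ICT agency. Agency $i$ has budget $c_i>0$ and defends a layer of $\theta_i\ge3$ targets, each of value $v_i>0$. We write $\phi_i=\theta_iv_i$ and $C=c_1+c_2$. The TO has budget $\tau>0$. There are three stages, with observed actions.

1. The agencies simultaneously choose gifts $r_i\in[0,c_i)$ to each other. Their budgets become $d_1=c_1-r_1+r_2$ and $d_2=C-d_1$.
2. The TO splits $\tau=\tau_1+\tau_2$. We call $x_i=\tau_i/d_i$ the *ratio* in layer $i$.
3. A Colonel Blotto game with budgets $\tau_i$ and $d_i$ is played in each layer.

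Let $u_i$ be the expected number of targets that agency $i$ loses. Agency $i$ minimizes $u_i$, and the TO maximizes $v_1u_1+v_2u_2$.

### B. The Colonel Blotto Game

We use the payoffs of [2], as reproduced in [1, Sec. IV-A], with ties going to the player with the larger budget. With $\theta$ targets and ratio $x\le1$, the agency's equilibrium loss is

$$
N(x)=\begin{cases}
0, & 0\le x\le \frac1\theta,\\[2pt]
\frac2\theta\left(1-\frac1\beta\right),\quad \beta=\left\lceil\frac{1}{1/x-\theta+1}\right\rceil, & \frac1\theta<x<\frac1{\theta-1},\\[2pt]
2-\frac{2}{\theta x}, & \frac1{\theta-1}\le x\le\frac2\theta,\\[2pt]
\frac{\theta x}{2}, & \frac2\theta\le x\le1.
\end{cases}\tag{1}
$$

The remaining values follow from the identity $N(x)=\theta-N(1/x)$. In particular:

- $N(x)=\theta-\theta/(2x)$ on $[1,\theta/2]$;
- $N(x)=L(x):=\theta-2+2x/\theta$ on $[\theta/2,\theta-1]$;
- $N(x)=\theta$ for $x\ge\theta$.

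The function $N$ is nondecreasing. On $[1/(\theta-1),\theta-1]$ it is strictly increasing, concave and continuously differentiable. We write $N_i$ and $L_i$ for these functions when $\theta=\theta_i$.

### C. The Smart City Defense Game

Because $N$ has jumps, the TO's supremum need not be attained. We remove this incidental obstacle to existence by allowing limits of splits.

**Definition 1.** A *response* to budgets $(d_1,d_2)$ is a point $(x_1,x_2,u_1,u_2)$ that maximizes $v_1u_1+v_2u_2$ over the closure of
$$\{(x_1,x_2,N_1(x_1),N_2(x_2)) : x_1,x_2\ge0,\ d_1x_1+d_2x_2=\tau\}.$$

Responses exist by compactness. Every optimal split is a response, and every response is approximated arbitrarily well by actual splits. By (1), each layer of a response has the following properties, where we drop the index.

- **(R1)** $u$ lies between the one-sided limits of $N$ at $x$. In particular, $u=N(x)$ if $1/(\theta-1)\le x\le\theta-1$.
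- **(R2)** If $u>0$, then $x\ge1/\theta$ and $u\ge1/\theta$. If $x<1/(\theta-1)$, then $u<2/\theta$.
- **(R3)** If $u<\theta$, then $u\le\theta-1/\theta$. If $u=\theta$, then $x\ge\theta$.

**Definition 2.** An *$\varepsilon$-equilibrium* consists of a pair of gifts and a rule that assigns a response to every possible pair, such that neither agency can lower its $u_i$ by more than $\varepsilon$ by changing its own gift.

Thus $\varepsilon$ is measured in expected targets, and the TO is allowed no slack. As in [1], the first two stages use pure strategies. Every such SPNE under (1) gives a $0$-equilibrium, so our nonexistence results apply to the SPNE as well.

## IV. Equilibrium Transfers with Finitely Many Targets

### A. Colonel Blotto Equilibrium Payoffs

Although $N$ is not concave, it has two global bounds at every ratio where the loss is between $1$ and $\theta-1$.

**Lemma 1.** *Let $\theta\ge4$, $m\in[2/\theta,\theta/2]$ and $y>0$. Then*
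$$N'(m)\,\frac my\,(y-m)\ \le\ N(y)-N(m)\ \le\ N'(m)(y-m).\tag{2}$$
*The upper bound also holds at $y=0$. Both bounds remain valid when $(y,N(y))$ is replaced by the pair $(x,u)$ of a response.*

*Proof.* See Appendix A.

The upper bounds at $m=1$ and $m=\theta/2$, and the lower bounds at $m=2/\theta$ and $m=1$, read
$$N(y)\le\frac{\theta y}2,\qquad N(y)\le L(y),\qquad N(y)\ge2-\frac2{\theta y},\qquad N(y)\ge\theta-\frac{\theta}{2y}.\tag{3}$$

### B. Families of Counterexamples

**Theorem 1.** *Consider the SCDG in which:*

- *$\theta_1=\theta_2=\theta\ge24$ and $v_1=v_2=1$;*
- *$\frac5\theta\le\frac{2c_2}{C}\le1-\frac1\theta$;*
- *$\frac{2\tau}{C}=\frac1\theta+\sqrt{1+\frac1{\theta^2}}-\frac{\zeta^2}{2\theta^2}$ for some $\zeta\in(0,\frac12]$.*

*This game has no $\varepsilon$-equilibrium with $\varepsilon<1-\zeta-\frac1{\theta-1}$.*

*Proof.* See Appendix B.

A very small attack captures nothing, so entering a layer has a fixed cost for the TO. In these games the TO either ignores the ESA or takes at least about one target from it. The ESA can deter entry only by steering its budget into a narrow interval. The ICT agency then receives the whole attack, and it gains by returning just enough money to push the ESA out of that interval.

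**Theorem 2.** *Let $\theta_1=\theta_2=\theta\ge3$, $v_1=\theta^2-\frac76$, $v_2=1$, $c_2=1$ and $c_1=\theta\tau-1-\frac1\theta$.*

*(i) If $\tau=2\theta$, there is no $\varepsilon$-equilibrium with $\varepsilon<1/\theta$.*

*(ii) If $\tau=4\theta$, then without transfers every response has $u_2<2/\theta$. A $0$-equilibrium exists, and every $0$-equilibrium has $u_2=\theta$. The last conclusion holds with probability one even if gifts and responses may be randomized.*

*Proof.* See Appendix C.

In part (ii) the ICT agency goes from almost perfect protection to the certain loss of every target. Harmlessness is therefore no longer a consequence of equilibrium. A city that requires it must impose it separately, for example through a veto.

The next theorem concerns the closed form. Suppose that $\phi_1/c_1<\phi_2/c_2$ and $\tau\ge\frac C2\big(1+\sqrt{1+\phi_2/\phi_1}\big)$. By [1, Theorem 5(i)], the equilibrium gifts of the limit game are then $r_2=0$ and
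$$r_1=\max\Big\{0,\ \frac{c_1-c_2}{2}-\frac C2\sqrt{\frac{\phi_1}{\phi_1+\phi_2}}\Big\}.\tag{4}$$

**Theorem 3.** *Let $\theta_1=\theta_2=\theta\ge16$, $v_1=1$, $v_2=2\theta^2$, $c_1=18$, $c_2=2$ and $\tau=15\theta$. The conditions for (4) hold. After the gift (4), every response has $u_1>\theta-1$ and $u_2=\theta$. After the gift $r_1=14$ instead, every response has $u_1=0$ and $u_2=\theta-\frac18$.*

*Proof.* See Appendix D.

A guarantee for all finite games thus cannot be obtained by reusing the limit transfers.

### C. A Matching Guarantee for All Budgets

The obstacle in Theorem 1 is a transfer that helps the donor and hurts the recipient. The next lemma confines every such transfer to the first or last target of one layer.

**Lemma 2.** *Let $\theta_1,\theta_2\ge8$. Let $u$ and $u'$ be the losses in responses to budgets $d$ and $d'$, where $d_1'<d_1$ and $d_2'>d_2$. If $u_1'<u_1$ and $u_2'>u_2$, then for some $i$ the losses $u_i,u_i'$ both lie in $[0,1]$ or both lie in $[\theta_i-1,\theta_i]$.*

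*Proof.* See Appendix E.

**Theorem 4.** *Let $\theta_1,\theta_2\ge8$, and let the budgets and target values be arbitrary. For every $\varepsilon>1$ there is an $\varepsilon$-equilibrium in which:*

- *at most one agency makes a gift; and*
- *each agency loses at most $\varepsilon$ more targets than it would without transfers.*

*The TO's rule may be any prescribed choice of response for each budget vector.*

*Proof.* See Appendix F.

Taking $\theta$ large and $\zeta$ small in Theorem 1 shows that the constant $1$ cannot be lowered. This remains true if eight is replaced by any larger minimum number of targets.

## V. Numerical Evaluation and Discussion

The failure in Theorem 1 already occurs at ordinary parameters. Take $\theta_1=\theta_2=100$, $v_1=v_2=1$, $c_1=800$, $c_2=200$ and $\tau=505$. Steps 1 and 2 of Appendix B apply to this instance and give the following responses, rounded to three decimals.

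| ESA budget $d_1$ | Attack $\tau_1$ | ESA loss $u_1$ | ICT loss $u_2$ |
|---|---|---|---|
| 505 | 0 | 0 | 50.990 |
| 509 | 0 | 0 | 51.386 |
| 510 | 10.098 | 0.990 | 50.495 |

By Step 1, either $u_1\ge98/99$, or $u_1=0$ and $500\le d_1<510$. At $d_1=500+k$ with $0\le k\le4$, taking exactly one ESA target beats ignoring the ESA by
$$\frac{10k^2-102k+250}{101(500-k)}>0.$$
So $u_1=0$ requires $504<d_1<510$, and then $u_2>50.89$.

The ESA can always reach $d_1=505$, so a $0.39$-equilibrium must have $u_1=0$. If $r_2<194$, the ICT agency can move to $d_1=510$ and save more than $0.39$ targets. Otherwise it can reduce its gift to reach $d_1=495$, where by symmetry it loses nothing. This game therefore has no $0.39$-equilibrium.

The interval of values of $\tau/C$ in Theorem 1 has length of order $\theta^{-2}$. A coarse sweep over the parameters can easily miss these examples.

## VI. Conclusion

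With finitely many targets, pure equilibrium transfers can fail to exist, can ruin their recipient, and need not follow the limit formula. When both layers have at least eight targets, approximate existence and approximate harmlessness survive. One expected target is the exact threshold for existence. We have not settled the endpoint $\varepsilon=1$, the best constant for layers with fewer than eight targets, or the general existence of equilibria with randomized gifts.

## Appendix A. Proof of Lemma 1

Let $\hat N$ equal $\theta x/2$ on $[0,1]$, $N$ on $[1,\theta/2]$, and $L$ on $[\theta/2,\infty)$. This function is concave and continuously differentiable, and it equals $N$ on $[2/\theta,\theta-1]$. Elsewhere $N\le\hat N$:

- On $[0,1/\theta]$ and $[\theta,\infty)$ this is immediate.
- On $(1/\theta,1/(\theta-1))$ we have $N<2/\theta\le1/2\le\theta x/2$.
- On $[1/(\theta-1),2/\theta]$ it is the inequality $2-2/z\le z/2$, with $z=\theta x$.
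- On $(\theta-1,\theta)$ we have $N=\theta-\frac2\theta(1-\frac1\beta)$ with $1/\beta\le x-\theta+1$, so $N\le L$.

The tangent to $\hat N$ at $m$ gives the upper bound in (2). For the lower bound, apply the upper bound to $1/m$ and $1/y$, and use $N(1/y)=\theta-N(y)$ and $N'(1/m)=m^2N'(m)$. Both bounds are continuous in $y$, so they pass to responses. ∎

## Appendix B. Proof of Theorem 1

Scale the budgets so that $C=2$, and write $d_1=1+e$ and $d_2=1-e$. Define
$$\delta=\sqrt{d_1d_2},\qquad H(e)=\delta+\frac{d_1}\theta,\qquad D=\delta+\frac{2d_1}{\theta},\qquad A(e)=\theta-\frac{\theta d_2}{2\tau}.$$
We have $H''\le-1$. The maximum of $H$ is $\tau^*=1/\theta+\sqrt{1+1/\theta^2}$, attained at $e^*=1/\sqrt{\theta^2+1}$. The hypothesis on $\tau$ implies
$$1+\frac1\theta\le\tau<\tau^*<1+\frac2\theta,\tag{5}$$
and Steps 1 and 2 use nothing else about $\tau$. By the Cauchy–Schwarz inequality,
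$$D\le\frac2\theta+\sqrt{1+\frac4{\theta^2}}\le1+\frac2\theta+\frac2{\theta^2}.\tag{6}$$

By (3), spending everything on layer 2 earns the TO at least $A(e)$. Spending $t\in(0,\tau)$ on layer 1 earns it at least
$$g(t)=2-\frac{2d_1}{\theta t}+\theta-\frac{\theta d_2}{2(\tau-t)}.$$
The concave function $g$ is maximized at $\hat t=2d_1\tau/(\theta D)$, with value
$$B(e)=A(e)+\frac{2(\tau-H(e))}{\tau}.\tag{7}$$

*Step 1: every response has either $u_1\ge1-\frac1{\theta-1}$, or else $u_1=0$, $u_2=A(e)$ and $H(e)\ge\tau$.*

We may assume that $u_1<1$. Then $x_1<2/\theta$, so $\tau_1<1/6$, $\tau_2>5/6$ and $x_2>2/\theta$.

Suppose that $x_2\ge\theta/2$. The even split would then have ratio above $1/4$ in layer 1 and at least $\theta/4$ in layer 2. It would earn more than $\theta/8+\theta-2\ge\theta+1>u_1+u_2$, which is impossible. Hence $x_2\in(2/\theta,\theta/2)$.

Put $\mu=N'(x_2)/d_2$, so that $0<\mu\le\theta d_2/(2\tau_2^2)$. By (2), changing $\tau_2$ by $s>-\tau_2$ changes $u_2$ by at least $\mu s\tau_2/(\tau_2+s)$. Moving $\tau_1$ to layer 2 is not profitable, so
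$$u_1\ge\frac{\mu\tau_1\tau_2}{\tau_2+\tau_1}.\tag{8}$$
There are three cases.

- *$u_1=0$.* By (8), $\tau_1=0$. If $\tau<d_2$, then $d_1<1<\tau$, and attacking only layer 1 would earn more than $\theta/2>u_2$. So $x_2\in[1,\theta/2)$ and $u_2=A(e)$. Optimality gives $A(e)\ge B(e)$, which means $H(e)\ge\tau$.

- *$u_1>0$ and $x_1<1/(\theta-1)$.* By (R2), $x_1\ge1/\theta$ and $u_1<2/\theta$. Doubling $\tau_1$ gains at least $1-u_1$ in layer 1. By (8), it costs at most $\mu\tau_1\tau_2/(\tau_2-\tau_1)\le\frac32u_1$ in layer 2. This is profitable, so the case cannot occur.

- *$1/(\theta-1)\le x_1<2/\theta$.* A small increase of $\tau_1$ is not profitable, so $2d_1/(\theta\tau_1^2)\le\mu\le\theta d_2/(2\tau_2^2)$. Thus $\tau_1\ge\hat t$. By (5) and (6),
$$u_1=2-\frac{2d_1}{\theta\tau_1}\ge2-\frac D\tau\ge1-\frac{\theta+2}{\theta(\theta+1)}\ge1-\frac1{\theta-1}.$$

*Step 2: if $e^*\le e\le2/\theta$, every response with $u_1>0$ has $u_1+u_2\le B(e)$.*

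The split $\hat t$ has ratios
$$\hat x_1=\frac{2\tau}{\theta D},\qquad \hat x_2=\frac{\tau}{d_2+2\delta/\theta}.$$
Since $\delta\ge1-e^2$ and $0<e\le2/\theta$, we have $D\ge1+2/\theta>\tau$. Together with (6), this gives $\hat x_1\in(1/(\theta-1),2/\theta)$. Since $e\ge e^*$, we have $\delta\le\theta e^*$, so $\frac12<d_2+2\delta/\theta\le1+e^*<\tau$. Hence $\hat x_2\in(1,3)$.

The TO's payoff therefore equals $g$ near $\hat t$, and the two layers have equal marginal returns there. By Step 1, a response with $u_1>0$ has $1/(\theta-1)\le x_1\le\tau$, and $N$ is concave on that interval. So $u_1$ is bounded by the tangent at $\hat x_1$. By (2), $u_2$ is bounded by the tangent at $\hat x_2$. Adding the two bounds proves the claim.

At $e=e^*$, (7) gives $B(e^*)<A(e^*)$, so every response has $u_1=0$. By symmetry, every response at $e=-e^*$ has $u_2=0$.

*Step 3: some agency can deviate.*

Let $[e_-,e_+]=\{e:H(e)\ge\tau\}$. Since $H''\le-1$, both endpoints are within $\sqrt{2(\tau^*-\tau)}=\zeta/\theta$ of $e^*$. In particular, $0<e_-<e^*<e_+<2/\theta$.

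Suppose that $(r_1,r_2)$ is an $\varepsilon$-equilibrium with $\varepsilon<1-\zeta-1/(\theta-1)$. Agency 1 can reach $e^*$ with the gift $c_1+r_2-1-e^*$, which lies in $[0,c_1)$. Hence $u_1\le\varepsilon$. Step 1 then gives $u_1=0$, $e\in[e_-,e_+]$, and
$$u_2=A(e)\ge A(e_+)-\zeta.$$

If $r_2\ge3/\theta$, agency 2 can reduce its gift to reach $-e^*$. It then saves $A(e)\ge\theta/2$ targets.

If $r_2<3/\theta$, then, because $c_2\ge5/\theta$, it can raise its gift to reach any $e'\in(e_+,2/\theta]$. By Steps 1 and 2, its loss there is at most $B(e')-1+1/(\theta-1)$. By (7), $B(e')\to A(e_+)$ as $e'\downarrow e_+$. So it saves more than $\varepsilon$ when $e'$ is close to $e_+$.

Both cases contradict Definition 2. ∎

## Appendix C. Proof of Theorem 2

Let $\kappa=1/(\theta-\frac12)$. By (1), $N=1/\theta$ on $(1/\theta,\kappa]$, and $N\ge4/(3\theta)$ above $\kappa$. The first step of layer 1 is worth $G=v_1/\theta=\theta-7/(6\theta)$ to the TO, and
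$$\theta-\frac1\theta\ <\ G+\frac1\theta\ <\ \theta\ <\ G+\frac4{3\theta}.\tag{9}$$
Since $C=\theta\tau-1/\theta$, the split with $x_1=1/\theta$ has
$$x_2=X(d_2):=\frac1\theta+\frac1{\theta^2d_2}.$$
The function $X$ is decreasing and equals $\kappa$ at $d_2=2-1/\theta$. For both values of $\tau$, every response has the following four properties.

(a) *If $u_1=0$, then $u_2=\theta$ and $d_2\le\tau/\theta$.* The split $x_1=x_2=\tau/C>1/\theta$ earns at least $G+1/\theta$. Now apply (9) and (R3).

(b) *If $u_1>0$, then $x_2\le X(d_2)$.* This follows from (R2).

(c) *If $d_2<2-1/\theta$, then $u_1>0$.* The TO can afford $x_1>1/\theta$ together with $x_2>\kappa$. By (9), this earns more than the whole of layer 2.

(d) *If $2-1/\theta<d_2\le\tau/\theta$, then $(u_1,u_2)=(0,\theta)$.* Here $d_1\ge\theta\tau-(\tau+1)/\theta>\tau(\theta-\frac12)$, so $x_1<\kappa$. If $u_1>0$, then (b) gives $x_2<\kappa$, and the TO earns at most $G+1/\theta<\theta$. But attacking only layer 2 earns $\theta$.

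*Part (i).* Agency 1 can reach $d_2=2$ with the gift $1+r_2$, and by (d) it then loses nothing. By (R2), an $\varepsilon$-equilibrium with $\varepsilon<1/\theta$ must therefore have $u_1=0$. By (a) and (c), $u_2=\theta$ and $d_2\in[2-1/\theta,2]$. In particular, $r_1\ge2/3$.

Agency 2 can reach every $d_2\in(r_1,r_1+1]$, and this interval contains a point outside $[2-1/\theta,2]$. At that point $u_1>0$, by (a) or (c). By (b), $x_2\le X(2/3)<1$, so $u_2\le\theta/2$. Agency 2 thus saves at least $\theta/2$ targets, a contradiction.

*Part (ii).* Without transfers, $d_2=1$. By (c) and (b), $x_2\le1/\theta+1/\theta^2<1/(\theta-1)$, so $u_2<2/\theta$.

The gift $r_1=2$ gives $d_2\in(2,3]$ for every $r_2$, and then $(u_1,u_2)=(0,\theta)$ by (d). Hence $(2,0)$ is a $0$-equilibrium. Since agency 1 can guarantee a loss of zero, every equilibrium, randomized or not, has $u_1=0$ with probability one. By (a), $u_2=\theta$ with probability one. ∎

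## Appendix D. Proof of Theorem 3

We have $\phi_1/c_1<\phi_2/c_2$, and $15\theta\ge10(1+\sqrt{1+2\theta^2})$ for $\theta\ge12$. So (4) applies, and it gives $r_1=8-10/\sqrt{1+2\theta^2}$. Thus $d_1>10$.

The split with $x_2=\theta$ has $x_1=\theta(d_1-5)/d_1>\theta/2$, so it earns more than $v_2\theta+\theta-1$. By (R3), a response with $u_2<\theta$ would earn at most $v_2(\theta-1/\theta)+\theta=v_2\theta-\theta$. Hence every response has $u_2=\theta$ and $u_1>\theta-1$.

After the gift $14$, the budgets are $(4,16)$. By (3), spending $t$ on layer 1 earns at most
$$\frac{\theta t}{8}+v_2L\Big(\frac{15\theta-t}{16}\Big)=v_2L\Big(\frac{15\theta}{16}\Big)-\frac{\theta t}{8}.$$
The bound is attained at $t=0$, because $15\theta/16\in[\theta/2,\theta-1]$. So the only response has $u_1=0$ and $u_2=L(15\theta/16)=\theta-\frac18$. ∎

## Appendix E. Proof of Lemma 2

We first make the notation symmetric. Each agency $i$ has a smaller budget $a_i$ and a larger budget $b_i$. Let $l_i,u_i^-$ be its ratio and loss at $a_i$, and let $h_i,u_i^+$ be its ratio and loss at $b_i$. By hypothesis, $u_i^-<u_i^+$.

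Throughout, $\{i,j\}=\{1,2\}$. Let $S_i$ be the situation in which agency $i$ has $a_i$ and agency $j$ has $b_j$. There the TO earns $W_i=v_iu_i^-+v_ju_j^+$, and
$$a_il_i+b_jh_j=\tau.\tag{10}$$
Optimality in $S_i$ gives, for every $t\in[0,\tau]$,
$$v_i\big[N_i(t/a_i)-u_i^-\big]\le v_j\big[u_j^+-N_j((\tau-t)/b_j)\big].\tag{11}$$

Suppose that the conclusion fails. Then $u_i^+>1$ and $u_i^-<\theta_i-1$ for both $i$, so $h_i>2/\theta_i$ and $l_i<\theta_i/2$. Monotonicity gives $l_i\le h_i$. Equality would put both ratios at a continuity point of $N_i$, contradicting $u_i^-<u_i^+$. Therefore
$$\bar l_i:=\max\{l_i,2/\theta_i\}\ <\ \bar h_i:=\min\{h_i,\theta_i/2\}.$$

We need two estimates for a single layer, whose index we drop. Let $m\in[2/\theta,\theta/2]$, $t>0$ and $\mu=vmN'(m)/t$. If $l<m$ and $am<t$, then (2), applied at $t/a$ and at $l$, gives
$$v\big[N(t/a)-u^-\big]\ge\mu(t-am)+\frac{\mu t}{m}(m-l)>\mu(t-al).\tag{12}$$
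If $m<h$ and $t<bm$, then (2), applied at $h$ and at $t/b$, gives
$$v\big[u^+-N(t/b)\big]\le\frac{\mu t}{m}(h-m)+\mu(bm-t)<\mu(bh-t).\tag{13}$$

**Case 1: $a_1\bar l_1+a_2\bar l_2<\tau<b_1\bar h_1+b_2\bar h_2$.**

Choose $t_i\in(a_i\bar l_i,b_i\bar h_i)$ with $t_1+t_2=\tau$. The intervals $(\bar l_i,\bar h_i)$ and $(t_i/b_i,t_i/a_i)$ intersect, and we choose $m_i$ in both. Then (12) and (13) hold in layer $i$ with the same number $\mu_i$.

By (10), $t_i-a_il_i=b_jh_j-t_j>0$. So (11) at $t=t_i$ gives $\mu_i<\mu_j$. This holds for both $i$, a contradiction.

**Case 2: $\tau\ge b_1\bar h_1+b_2\bar h_2$.**

By (10), $\tau<b_ih_i+b_j\bar h_j$. Hence $h_i>\bar h_i=\theta_i/2$ for both $i$. Put $\Omega_i=\theta_ib_i$, so that $\tau\ge(\Omega_1+\Omega_2)/2$. Label the layers so that $v_1/\Omega_1\ge v_2/\Omega_2$. We find a better split in $S_1$.

Suppose first that $\tau\le(\theta_1-1)a_1+(\theta_2-1)b_2$. Then $S_1$ has a split with both ratios $y_i\in[\theta_i/2,\theta_i-1]$. We have $y_1>l_1$ and $2v_1/(\theta_1a_1)>2v_2/\Omega_2$. So, by (3), this split earns
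$$v_1L_1(y_1)+v_2L_2(y_2)>v_1L_1(l_1)+v_2L_2(h_2)\ge W_1,$$
a contradiction.

Otherwise $\tau>(\theta_2-1)b_2\ge\frac78\Omega_2$. In $S_2$ the TO cannot afford the ratios $(\theta_1,\theta_2/2)$, since they would earn more than $W_2$. So $\tau<\Omega_1+\Omega_2/2$. It follows that $\Omega_1>\frac38\Omega_2$, and hence $v_1>\frac38v_2$.

In $S_1$, take the split with $y_2=\theta_2-1$, which has $y_1>\theta_1-1$. It gains more than $v_1(1-2/\theta_1)\ge\frac34v_1>\frac9{32}v_2$ in layer 1. It costs at most $2v_2/\theta_2\le\frac14v_2$ in layer 2. This is again a contradiction.

**Case 3: $\tau\le a_1\bar l_1+a_2\bar l_2$.**

By (10), $\tau>a_il_i+a_j\bar l_j$. Hence $l_i<\bar l_i=2/\theta_i$ for both $i$. Let $\omega_i=2a_i/\theta_i$ be the cost of one target against $a_i$, and put $\rho_i=v_i/\omega_i$. Then
$$\max\{\omega_1,\omega_2\}<\tau\le\omega_1+\omega_2.$$
Label the layers so that $\rho_1\ge\rho_2$, and put $\tilde\rho=\rho_2a_2/b_2<\rho_2$.

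*Step 1: the size of $\tau$.* By (3), $W_1\le\rho_1a_1l_1+\tilde\rho b_2h_2<\rho_1\tau$. If $\tau\le a_1$, attacking only layer 1 in $S_1$ would earn $\rho_1\tau$. So $\tau>a_1\ge4\omega_1$. With $t=\tau-\omega_1$ we obtain
$$\tfrac34\omega_2<\tfrac34\tau<t\le\omega_2,\qquad \tau<\tfrac43\omega_2<a_2.$$
Thus in $S_1$ the return from layer 2 is $\tilde\rho$ times the spending, for all spending between $2b_2/\theta_2$ and $\tau$.

Apply (11) in $S_1$ with spending $\omega_1$, and apply (13) in layer 2 with $m=2/\theta_2$, for which $\mu=v_2/t$. This gives
$$v_1(1-u_1^-)<\frac{v_2}{t}(\omega_1-a_1l_1).\tag{14}$$

*Step 2: $l_1=0$.* Suppose that $l_1>0$. Then $u_1^->0$, since otherwise moving $a_1l_1$ to layer 2 would be profitable in $S_1$.

If $l_1\ge1/(\theta_1-1)$, the marginal return in layer 1 exceeds $\rho_1>\tilde\rho$, so a small move to layer 1 is profitable.

If $l_1<1/(\theta_1-1)$, then (R2) gives $a_1l_1\ge\omega_1/2$ and $u_1^-<\frac14$. Now (14) yields $\frac34v_1<\frac43\rho_2\cdot\frac{\omega_1}2$, that is, $\rho_1<\frac89\rho_2$. This contradicts the labeling.

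So $l_1=u_1^-=0$ and $W_1=\tilde\rho\tau$. Inequality (14) becomes $\rho_1<v_2/t$.

*Step 3: $u_2^->0$.* Otherwise, since $h_1<\tau/a_1$,
$$W_2=v_1u_1^+\le v_1N_1(\tau/a_1)\le W_1<\rho_2\tau.$$
But attacking only layer 2 in $S_2$ earns $\rho_2\tau$.

*Step 4: a contradiction in $S_2$.* Apply (11) in $S_2$ with spending $t$. Apply (13) in layer 1 with spending $\omega_1$ and $m=2/\theta_1$, for which $\mu=\rho_1$. Since $t-a_2l_2=b_1h_1-\omega_1>0$, we get
$$v_2\big[N_2(t/a_2)-u_2^-\big]<\rho_1(t-a_2l_2)<\frac{v_2}{t}(t-a_2l_2).$$
Put $z=\theta_2t/a_2\in(\frac32,2]$ and $z_0=\theta_2l_2$. By Step 3 and (R2), $1\le z_0<z$. Since $N_2(t/a_2)=2-2/z$, the last display gives
$$u_2^->1-\frac{2-z_0}{z}>\frac13.$$
As $\frac13>2/\theta_2$, (R2) implies $l_2\ge1/(\theta_2-1)$. But then
$$u_2^-=2-\frac2{z_0}=1-\frac{2-z_0}{z_0}<1-\frac{2-z_0}{z},$$
a contradiction. The three cases are exhaustive. ∎

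## Appendix F. Proof of Theorem 4

Fix a response for each value $y=d_1\in(0,C)$, and write its losses as $u_1(y)$ and $u_2(y)$. By Lemma 2, whenever $y\le y'$,
$$u_1(y')\le u_1(y)+1\quad\text{or}\quad u_2(y)\le u_2(y')+1.\tag{15}$$

Let $\eta=\varepsilon-1>0$. Choose $y_1\le c_1\le y_2$ with
$$u_1(y_1)\le\inf_{y\le c_1}u_1(y)+\eta,\qquad u_2(y_2)\le\inf_{y\ge c_1}u_2(y)+\eta.$$
Apply (15) to $y_1$ and $y_2$. Interchanging the agencies exchanges the two alternatives, so we may assume that
$$u_2(y_1)\le u_2(y_2)+1.\tag{16}$$

The set $Y=\{y\in[y_1,c_1]:u_1(y)\le u_1(y_1)+1\}$ contains $y_1$. Choose $p\in Y$ with
$$u_2(p)\le\min\Big\{u_2(y_1),\ \inf_{y\in Y}u_2(y)+\eta\Big\},$$
and take the gifts $r_1=c_1-p$ and $r_2=0$.

Agency 1 can reach only points $y\le c_1$. At each of them,
$$u_1(p)\le u_1(y_1)+1\le u_1(y)+\varepsilon.$$

Agency 2 can reach only points $y\ge p$. Every such point is of one of three kinds.

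- If $y\in Y$, then $u_2(p)\le u_2(y)+\eta$.
- If $y\in[p,c_1]\setminus Y$, then $u_1(y)>u_1(y_1)+1$. By (15), $u_2(p)\le u_2(y_1)\le u_2(y)+1$.
- If $y>c_1$, then (16) gives $u_2(p)\le u_2(y_2)+1\le u_2(y)+\varepsilon$.

So these gifts form an $\varepsilon$-equilibrium. The bounds for both agencies cover $y=c_1$, which is the outcome without transfers. This proves the last claim. ∎
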